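\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf E}
\newcommand{\LL}{\mathbb L}
\newcommand{\I}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Mean Reversion Trading with Sequential Deadlines and Nonlinear Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trader may open a long or short position in a mean-reverting diffusion before a deadline, must close it within a window of fixed length, and pays a fixed fee on each trade. \citet{KL18} treated this problem for affine drift. We show that their entry equations omit a strictly positive term, the marginal value of the exit window, and we solve the problem with this term included. Under standard regularity and growth assumptions, the drift may be any $C^2$ function that has slope below the discount rate and satisfies an explicit sign condition. Affine drifts satisfy this condition whatever the volatility. We prove that entry is governed by two continuous monotone boundaries, which uniquely solve a corrected Volterra system in a natural class of continuous pairs. At zero discount rate, the sign condition is necessary and sufficient for the two-boundary structure to hold at all fees and deadlines. The same is true at positive rates under an additional single-crossing assumption on the coefficients. Without the sign condition, drifts arbitrarily $C^1$-close to the Ornstein-Uhlenbeck drift can produce arbitrarily many entry intervals.
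\end{abstract}

{\small
\noindent JEL Classification: C41, G11, G12

\noindent MSC2020: Primary 60G40, 91G20. Secondary 60J60, 35R35, 45G15.

\noindent Keywords: spread trading, optimal double stopping, mean reversion, free boundary, total positivity}

\section{Introduction}

Pairs trading and other convergence strategies rest on the tendency of a spread to return to its normal level \citep{Gatev}. The time for which a position may stay open is often limited, and the clock starts when the position is taken. \citet{KL18} modeled this by two sequential deadlines: the trader enters by time $T$, if at all, and exits no later than $T'$ after entry. For affine drift, their main result (Theorem 5.1) describes the choice between going long, going short and waiting by two boundaries that solve a pair of integral equations.

That result needs a correction. Because the exit window does not shrink while the trader waits, the rate of gain from waiting contains the derivative $w$ of the exit value with respect to $T'$. This term is absent from their equation (3.29) and from the entry kernels in their Theorems 3.5, 4.3 and 5.1. It is strictly positive on the entry region, so the optimal boundaries do not solve the equations stated there (Remark \ref{rem:KL}). The omission also affects the existence of the two boundaries, which was deduced from the fact that an affine function changes sign once. The true rate contains the time derivative of the solution of a free-boundary problem, and its sign is not evident.

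In this paper we determine that sign, for nonlinear as well as affine drift. Let $\beta$ be the drift, $r\ge0$ the discount rate, $\LL$ the generator and $f(x)=\beta(x)-rx$. We assume $f'<0$ and the regularity and nondegeneracy conditions of Section \ref{sec:2}. Our results are as follows.
\begin{enumerate}
\item[(i)] Under a sign condition (M) on $\LL f$, the rate of gain from postponing a profitable long or short entry changes sign at most once (Theorems \ref{th:cross} and \ref{th:short}). Condition (M) covers the Ornstein-Uhlenbeck (OU), Cox-Ingersoll-Ross (CIR), Jacobi and inhomogeneous geometric Brownian motion (IGBM) models, as well as families of cubic and saturating drifts.
\item[(ii)] Under (M), the chooser problem has two continuous monotone entry boundaries. They solve a corrected integral system, in which an equation becomes an inequality at times when its boundary sits at an end of the state space. The solution is unique among continuous pairs with values in the natural range, with no monotonicity or terminal condition imposed (Theorem \ref{th:main}).
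\item[(iii)] If $r=0$, or if $\LL f$ never passes from positive to negative values, then (M) is also necessary for the two-boundary structure to hold at all fees and deadlines (Theorem \ref{th:nec}). In the remaining cases we obtain a necessary condition and a sufficient one, but no characterization. A decreasing drift alone does not bound the number of entry intervals (Example \ref{ex:many}).
\end{enumerate}

Threshold rules on an infinite horizon are established in \citet{LL15} for the OU model and in \citet{ZJA} for general diffusions. On a finite horizon, \citet{KL17} solve the OU problem with one common deadline and no fees. Recently, \citet{HJ} proved threshold structure and boundary regularity for repeated trading with fixed fees, affine drift and a common deadline. The term $w$ does not arise in these problems. \citet{DA22} studies the time derivative and the boundaries of general time-homogeneous stopping problems in terms of the generator applied to the gain. Here the gain is itself a value function, and the main task is to find the sign of that quantity.

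Several of our tools are known. Lemma \ref{lem:KM} adapts the coincidence argument of \citet{KM}; see \citet{EW} for the related reduction of zero crossings by diffusions. Subtracting a linear function before counting sign changes is a classical device of total positivity \citep{Karlin}. We combine the two to treat rewards accumulated up to the optimal exit time (Lemma \ref{lem:cross}). The proof that the boundaries have no jumps is a probabilistic form of the argument of \citet{DA15}. The uniqueness proof follows \citet{Peskir}; see \citet{DK} for a version with two boundaries.

\section{Problem overview}\label{sec:2}

The price takes values in an interval $\I$ with interior $(a,b)$, $-\infty\le a<b\le\infty$, and satisfies
\begin{equation}\label{sde}
dX_u=\beta(X_u)\,du+\sigma(X_u)\,dB_u ,
\end{equation}
where $B$ is a Brownian motion. We fix a discount rate $r\ge0$, a fee $c>0$ and deadlines $T,T'>0$, and write
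\[
\LL g=\tfrac12\sigma^2g''+\beta g',\qquad f(x)=\beta(x)-rx,\qquad P_ug(x)=\EE_x[e^{-ru}g(X_u)].
\]
The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $\beta\in C^2(\I)$, and $\beta,\beta',\beta''$ are bounded by a polynomial. The function $\sigma$ is continuous on $\I$ with at most linear growth, and is positive and locally Lipschitz on $(a,b)$. Equation \eqref{sde} has a pathwise unique strong solution that remains in $\I$. An endpoint that belongs to $\I$ is regular and instantaneously reflecting.
\item[(A2)] $f'<0$, and there are $x_*\le x^*$ in $(a,b)$ with $f(x_*)=rc$ and $f(x^*)=-rc$.
\end{enumerate}
The OU, IGBM, CIR and Jacobi models satisfy (A1), the last two with or without the Feller conditions. For $\beta(x)=\mu(\theta-x)$ with $\mu>0$, (A2) is the nondegeneracy assumption on the exit problems in \citet{KL18}.

The liquidation values of a long and a short position are
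\[
V^{1,L}(x)=\sup_{\zeta\le T'}\EE_x[e^{-r\zeta}(X_\zeta-c)],\qquad
V^{2,L}(x)=\inf_{\zeta\le T'}\EE_x[e^{-r\zeta}(X_\zeta+c)],
\]
where $\zeta$ ranges over stopping times. Opening these positions yields $G^1(x)=V^{1,L}(x)-x-c$ and $G^2(x)=x-c-V^{2,L}(x)$. The chooser problem is
\begin{equation}\label{V}
V(t,x)=\sup_{\tau\le T-t}\EE_x[e^{-r\tau}G(X_\tau)],\qquad G=\max\{G^1,G^2,0\}.
\end{equation}
The long-short and short-long problems have the gains $(G^1)^+$ and $(G^2)^+$ in place of $G$.

A function $q$ is \emph{of type $(-,+)$} on an interval if there are no $x<y$ in it with $q(x)>0>q(y)$. Our sign condition (M) has two parts, and we say so whenever it is assumed.
\begin{enumerate}
\item[(M1)] For every $\alpha>0$, $\LL f-r(f-\alpha)^+$ is of type $(-,+)$ on $(a,x^*)$.
\item[(M2)] For every $\alpha>0$, $\LL f+r(f+\alpha)^-$ is of type $(-,+)$ on $(x_*,b)$.
\end{enumerate}

\begin{example}\label{ex:M}
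Since $f$ decreases, (M) holds whenever $\LL f$ is nondecreasing.

(a) If $\beta(x)=\mu(\theta-x)$, then $\LL f=\mu(\mu+r)(x-\theta)$. Thus (M) holds for every $\sigma$ and $r$.

(b) If $\beta(x)=-\mu x-\eta x^3$ with $\mu,\eta>0$, and $\sigma$ is constant, then
\[
\LL f=\big(\mu(\mu+r)-3\eta\sigma^2\big)x+\eta(4\mu+r)x^3+3\eta^2x^5 .
\]
Thus (M) holds if $\mu(\mu+r)\ge3\eta\sigma^2$. If $r=0$, it holds for all $\mu,\eta,\sigma$.

(c) If $\beta(x)=-\mu\tanh x$ on $\mathbb R$ with $\mu>0$, then both functions in (M) have the sign of $x$. Thus (M) holds for every $\sigma$ and $r$.
\end{example}

We use standard properties of regular diffusions; see \citet[Ch.~II]{BS} and \citet[Ch.~V]{RW}. In terms of the scale function $S$ and the speed measure $m(dx)=2\,dx/(\sigma^2S')$, we have $\LL=\frac d{dm}\frac d{dS}$. The process has a positive, jointly continuous transition density with respect to $m$. It returns to its starting point at arbitrarily small times. With positive probability it stays in any given tube around a continuous path in $(a,b)$ issued from its starting point. Solutions driven by the same Brownian motion keep their initial order.

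Since $\beta'<r$, every moment of the maximum of $|X|$ over a bounded time interval is polynomially bounded in $x$. The Burkholder-Davis-Gundy inequality gives $\EE_x\sup_{u\le\eps}|X_u-x|^6=O(\eps^3)$. By the Cauchy-Schwarz inequality, for all $p,\delta>0$,
\begin{equation}\label{loc}
\EE_x\Big[1+\sup_{u\le\eps}|X_u|^p\,;\ \sup_{u\le\eps}|X_u-x|\ge\delta\Big]=o(\eps).
\end{equation}
The value functions below are continuous. The general theory \citep[Section 2]{PS} then shows that the first time at which value and gain coincide is optimal. Moreover, the discounted value, plus any accumulated running reward, is a supermartingale and is a martingale up to that time.

We say that a function $F(t,x)$ \emph{has rate} $g(t,x)$ if
\[
e^{-ru}F(t+u,X_u)-\int_0^ue^{-rv}g(t+v,X_v)\,dv
\]
is a martingale for every starting point $(t,x)$. The next lemma identifies rates without any appeal to smooth fit.

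\begin{lemma}\label{lem:rate}
Let $F$ be continuous and polynomially bounded on $[0,T]\times\I$, and put
\[
g_\eps(t,x)=\eps^{-1}\big(P_\eps F(t+\eps,\cdot)(x)-F(t,x)\big).
\]
Suppose that $g_\eps$ is polynomially bounded uniformly in $t$ and small $\eps$. Suppose also that, for each $t<T$, $g_\eps(t,x)\to g(t,x)$ as $\eps\downarrow0$ for all but finitely many $x$. Then $F$ has rate $g$.
\end{lemma}

\begin{proof}
For $t+s<T$ and small $\eps$,
\[
\int_0^sP_ug_\eps(t+u,\cdot)(x)\,du=\frac1\eps\Big(\int_s^{s+\eps}-\int_0^\eps\Big)P_uF(t+u,\cdot)(x)\,du .
\]
The law of $X_u$ has no atoms for $u>0$. Dominated convergence therefore gives $\int_0^sP_ug(t+u,\cdot)(x)\,du=P_sF(t+s,\cdot)(x)-F(t,x)$. This extends to $t+s=T$ by continuity, and the Markov property completes the proof.
\end{proof}

\section{Optimal long-short strategy}\label{sec:3}

We first compute the rate of $G^1$ from the exit problem. We then show that under (M1) it changes sign at most once where entry is profitable.

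\subsection{Optimal exit problem}

Let $h=f+rc$, a decreasing function with root $x^*$, and define
\[
U(s,x)=\sup_{\tau\le s}\EE_x\int_0^\tau e^{-ru}h(X_u)\,du .
\]
It\^o's formula gives $G^1=U(T',\cdot)-2c$.

\begin{lemma}\label{lem:U}
The function $U$ is continuous and nondecreasing in $s$. In $x$ it is nonincreasing and $1$-Lipschitz, and strictly decreasing where positive. Moreover, $U(s,x)>0$ for $s>0$ and $x\le x^*$.
\end{lemma}

\begin{proof}
Let $X^x\le X^y$ start from $x<y$ with the same Brownian motion. For a bounded stopping time $\tau$,
\begin{equation}\label{contract}
0\le\EE\int_0^\tau e^{-ru}\big(h(X^x_u)-h(X^y_u)\big)du=y-x-\EE[e^{-r\tau}(X^y_\tau-X^x_\tau)]\le y-x .
\end{equation}
The first inequality is strict if $\tau>0$. This proves the claims in $x$. Continuity follows from $0\le U(s+\eps,x)-U(s,x)\le\int_s^{s+\eps}P_u|h|(x)\,du$.

Positivity for $x<x^*$ is clear. Starting from $x^*$, stop at time $\eps$ if $X_\eps\ge x^*$ and at time $2\eps$ otherwise. Since $(P_uh-h)/u$ is polynomially bounded, this earns $\eps P_\eps h^+(x^*)+O(\eps^2)$. Now $(X_\eps-x^*)/\sqrt\eps$ has a nondegenerate normal limit and $h'(x^*)<0$. Hence $\liminf_{\eps\downarrow0}\eps^{-1/2}P_\eps h^+(x^*)>0$, and the payoff is positive for small $\eps$.
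\end{proof}

From now on $\zeta$ denotes the optimal exit time,
\[
\zeta=\inf\{u\ge0:U(T'-u,X_u)=0\}\le T'.
\]
We set $\cO^1=\{x\in(a,b):U(T',x)>0\}$, an open interval containing $(a,x^*]$. On $\{\zeta<T'\}$ we have $h(X_\zeta)\le0$, so we may define
\begin{equation}\label{w}
w^1(x)=\EE_x[e^{-r\zeta}h^+(X_\zeta)]=\EE_x[e^{-rT'}h^+(X_{T'});\,\zeta=T'].
\end{equation}

\begin{prop}\label{prop:H}
The right derivative of $U(s,x)$ at $s=T'$ equals $w^1(x)$, and $w^1$ is positive and continuous on $\cO^1$. The function $G^1$ has rate
\begin{equation}\label{H1}
H^1=w^1-f+rc\ \text{ on }\cO^1,\qquad H^1=2rc\ \text{ elsewhere}.
\end{equation}
Furthermore,
\begin{equation}\label{expand}
P_\eps G^1(x)=G^1(x)+\eps H^1(x)+o(\eps),\qquad x\in\cO^1 .
\end{equation}
\end{prop}

\begin{proof}
Let $\zeta^\eps$ be the optimal exit time for the window $T'+\eps$. The supermartingale property at $\zeta$ and the martingale property at $\zeta^\eps\wedge T'$ give
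\[
\EE_x[U(\eps,X_{T'});\zeta=T']\le e^{rT'}\big(U(T'+\eps,x)-U(T',x)\big)\le\EE_x[U(\eps,X_{T'});\zeta^\eps\ge T'].
\]
The function $U(\eps,\cdot)$ lies between $(\int_0^\eps P_uh\,du)^+$ and $\int_0^\eps P_uh^+du$. Thus $U(\eps,\cdot)/\eps\to h^+$ with a polynomial bound. On $\{\zeta<T'\}$ the process returns to the level $X_\zeta$ at some time $u\in(\zeta,T')$. For $\eps\le u-\zeta$ we then have $U(T'+\eps-u,X_u)\le U(T'-\zeta,X_\zeta)=0$, so $\zeta^\eps<T'$. Dominated convergence identifies the right derivative as $w^1$.

Fix $x\in\cO^1$, and choose a small $\delta>0$ such that $U(T'-u,y)>0$ for $u\le\delta$ and $y\le x+\delta$. With positive probability, $X$ stays below $x+\delta$ on $[0,\delta]$ and below $x^*$ on $[\delta,T']$. Hence $w^1(x)>0$. Next, run independent copies from $x$ and $x'$ and join them when they meet. While both are near $x$, their difference has bounded drift and volatility bounded away from zero. So, with probability tending to one as $x'\to x$, they meet before time $\delta$ and before leaving $(x-\delta,x+\delta)$. On that event their payoffs in \eqref{w} agree. The payoffs are bounded in $L^2$, so $w^1$ is continuous at $x$.

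The supermartingale property at $\eps$, the martingale property at $\zeta^\eps\wedge\eps$, and $U\ge0$ yield
\[
\big|U(T'+\eps,x)-P_\eps U(T',\cdot)(x)\big|\le\int_0^\eps P_u|h|(x)\,du .
\]
Consequently $\eps^{-1}(P_\eps U(T',\cdot)-U(T',\cdot))$ is polynomially bounded, uniformly in small $\eps$. For $x\in\cO^1$, the martingale property and \eqref{loc} give $U(T'+\eps,x)=P_\eps U(T',\cdot)(x)+\eps h(x)+o(\eps)$, so the quotient tends to $w^1(x)-h(x)$. For $x>\sup\cO^1$ it tends to zero by \eqref{loc}. The constant $-2c$ has rate $2rc$, so \eqref{expand} follows, and Lemma \ref{lem:rate} gives \eqref{H1}.
\end{proof}

\subsection{Optimal entry problem}

We need some notation for the endpoints. The process $S(X)$ is a time change of a Brownian motion reflected at the images of the endpoints in $\I$. Thus $S(X)-\ell^a+\ell^b$ is a local martingale, where $\ell^a$ and $\ell^b$ are continuous, nondecreasing and integrable, and grow only when $X=a$ and $X=b$ respectively. Put $A^a_u=\int_0^ue^{-rv}d\ell^a_v$, and define $A^b$ likewise. These processes vanish for an endpoint outside $\I$.

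Take $a_n\downarrow a$ and $b_n\uparrow b$ in $(a,b)$. Let $\zeta_n$ be the smallest of $\zeta$, the hitting time of $a_n$ if $a\notin\I$, and the hitting time of $b_n$ if $b\notin\I$. Almost surely $\zeta_n=\zeta$ for large $n$. For $n=\infty$ we set $a_n=a$, $b_n=b$ and $\zeta_n=\zeta$.

\begin{lemma}\label{lem:KM}
Let $n\le\infty$ and $k_\pm\ge0$. Let $g_\pm\ge0$ be bounded Borel functions with $g_+(x)g_-(y)=0$ whenever $x\le y$, and put
\[
\Gamma_-=e^{-r\zeta_n}g_-(X_{\zeta_n})+k_-A^a_{\zeta_n},\qquad
\Gamma_+=e^{-r\zeta_n}g_+(X_{\zeta_n})+k_+A^b_{\zeta_n}.
\]
Let $X^1,X^2$ be independent copies started at $x_1<x_2$ in $(a_n,b_n)$, with corresponding $\zeta^i_n$ and $\Gamma^i_\pm$. Let $N$ be the event that they do not meet on $[0,\zeta_n^1\wedge\zeta_n^2]$. Then
\begin{equation}\label{KM}
\EE_{x_1}\Gamma_-\,\EE_{x_2}\Gamma_+-\EE_{x_1}\Gamma_+\,\EE_{x_2}\Gamma_-\ \ge\ \EE[\Gamma^1_-\Gamma^2_+;N]\ \ge\ 0 .
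\end{equation}
\end{lemma}

\begin{proof}
The left side is $\EE[\Gamma^1_-\Gamma^2_+-\Gamma^1_+\Gamma^2_-]$. We claim that on $N$ the stopped paths have three properties: $X^1$ collects no local time at $b$, $X^2$ collects none at $a$, and $X^1_{\zeta^1_n}\le X^2_{\zeta^2_n}$.

Suppose first that $\zeta_n^1<\zeta_n^2$. Since $U$ is nonincreasing in $x$, the lower path can stop first only at $a_n$. Then $a\notin\I$ and the claim holds. Suppose next that $\zeta^2_n\le\zeta^1_n$. Then $X^2>X^1\ge a$ up to $\zeta_n^2$. Since $U$ is nondecreasing in $s$, the level $X^2_{\zeta^2_n}$ remains a stopping level at all later times. Hence $X^1$ stays strictly below it on $[\zeta^2_n,\zeta^1_n)$, and the claim holds again. It follows that $\Gamma^1_+\Gamma^2_-=0$ on $N$.

Off $N$, condition on both paths up to their first meeting time. By the strong Markov property, the two futures are independent and identically distributed. Let $v_\pm$ be the conditional expectation of the part of $\Gamma_\pm$ collected from that time on. Before the meeting, $X^1$ has not visited $b$ and $X^2$ has not visited $a$. So the conditional expectation of $\Gamma^1_+\Gamma^2_-$ equals $v_+v_-$, while that of $\Gamma^1_-\Gamma^2_+$ is at least $v_+v_-$.
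\end{proof}

Let $\ell$ be the semimartingale local time of $X$ at $x^*$, and write
\[
Kq(x)=\EE_x\int_0^\zeta e^{-ru}q(X_u)\,du,\qquad \Lambda(x)=\EE_x\int_0^\zeta e^{-ru}\,d\ell_u .
\]
The next lemma is the main step. It shows that a single change of sign survives accumulation up to the exit time.

\begin{lemma}\label{lem:cross}
Let $q$ be continuous, polynomially bounded and of type $(-,+)$ on $(a,x^*)$, and zero elsewhere. Let $\kappa>0$ and $F=Kq+\kappa\Lambda$. If $a<x_1<x_2<x^*$ and $F(x_1)\ge0$, then $F(x_2)>0$.
\end{lemma}

\begin{proof}
If $X$ starts at $x_2$ and hits $x^*$ before $T'$, then $\zeta$ is strictly later than the hitting time, by Lemma \ref{lem:U}. Hence $\Lambda(x_2)>0$, which settles the case $q\equiv0$. Let $q\not\equiv0$, and suppose that $F(x_1)\ge0\ge F(x_2)$.

\emph{Step 1: two reductions.} Choose $y\in[a,x^*]$ with $q\le0$ on $(a,y)$ and $q\ge0$ on $(y,b)$. If $x_1<y<x_2$, replace $x_2$ by $y$ when $F(y)\le0$, and replace $x_1$ by $y$ otherwise. We may thus assume that $x_2\le y$ or $y\le x_1$.

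Take a nondegenerate compact interval $J\subset(a,x^*)\setminus\{x_1,x_2\}$ on which $q$ has no zero. Take smooth nonzero $g_\pm\ge0$ supported in $J$, with the support of $g_-$ to the left of that of $g_+$. Apply Lemma \ref{lem:KM} with $n=\infty$ and $k_\pm=0$. With positive probability, $X^1$ and $X^2$ follow disjoint tubes in $(a,x^*)$ up to $T'$ and end in $\{g_->0\}$ and $\{g_+>0\}$ respectively. So the determinant in \eqref{KM} is positive. Some linear combination $g$ of $g_-$ and $g_+$ therefore satisfies
\[
\EE_{x_1}[e^{-r\zeta}g(X_\zeta)]=1,\qquad \EE_{x_2}[e^{-r\zeta}g(X_\zeta)]=-1,\qquad g(x_1)=g(x_2)=0.
\]
For small $\eps>0$, the function $q+\eps(\LL-r)g$ has the same signs as $q$. By Dynkin's formula, substituting it for $q$ raises $F(x_1)$ and lowers $F(x_2)$ by $\eps$. We may thus also assume that
\begin{equation}\label{strict}
F(x_1)>0>F(x_2).
\end{equation}

\emph{Step 2: an auxiliary function.} The measure $\nu=q\,m+2\kappa S'(x^*)^{-1}\delta_{x^*}$ is nonpositive on $(a,y)$ and nonnegative on the rest of $(a,b)$. Let $x_0=x_1$ if $x_2\le y$, and $x_0=x_2$ if $y\le x_1$. Let $(\chi,\chi_S)$ solve the linear system
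\begin{equation}\label{chi}
d\chi=\chi_S\,dS,\qquad d\chi_S=r\chi\,dm+d\nu,\qquad \chi(x_0)=\chi_S(x_0)=0
\end{equation}
on $(a,b)$. Near an endpoint in $\I$, the measures $dS$, $m$ and $|\nu|$ are finite, so $\chi$ and $\chi_S$ have finite limits there. Put $k_-=\chi_S(a+)$ if $a\in\I$ and $k_+=\chi_S(b-)$ if $b\in\I$. For an endpoint outside $\I$, set the corresponding constant to zero.

Picard iteration in \eqref{chi} shows the following. To the right of a point where $\chi$ and $\chi_S$ are nonnegative, both stay nonnegative as long as $\nu\ge0$. We also use the variants of this fact obtained by changing the sign of $\chi$ or reversing the direction of $x$.

Consider the case $x_2\le y$. We get $\chi\le0\le\chi_S$ on $(a,x_0]$ and $\chi\le0$ on $[x_0,y]$. If $\chi$ is positive somewhere, let $y'=\inf\{\chi>0\}\ge y$. There are points arbitrarily close to $y'$ on its right where $\chi>0$ and $\chi_S>0$, so both functions are nonnegative on $(y',b)$. In either event,
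\begin{equation}\label{chisign}
\chi\text{ is of type }(-,+)\text{ on }\I,\qquad \chi(x_1)\ge0\ge\chi(x_2).
\end{equation}
In addition $k_-\ge0$, and $k_+<0$ is possible only if $\chi\le0$ everywhere.

The case $y\le x_1$ is the mirror image under $\chi(x)\mapsto-\chi(-x)$. There \eqref{chisign} holds again, $k_+\ge0$, and $k_-<0$ is possible only if $\chi\ge0$ everywhere.

\emph{Step 3: the contradiction.} For finite $n$, the process stopped at $\zeta_n$ stays in a compact subinterval of $\I$, on which $\chi$ and $\chi_S$ are bounded. Define
\[
\Gamma=e^{-r\zeta_n}\chi(X_{\zeta_n})-k_-A^a_{\zeta_n}+k_+A^b_{\zeta_n}.
\]
The It\^o-Tanaka formula, applied to $\chi\circ S^{-1}$ and $S(X)$, gives
\[
\EE_x\Gamma=\chi(x)+\EE_x\Big[\int_0^{\zeta_n}e^{-ru}q(X_u)\,du+\kappa\int_0^{\zeta_n}e^{-ru}d\ell_u\Big].
\]
The right side tends to $\chi(x)+F(x)$. By \eqref{strict} and \eqref{chisign}, $\EE_{x_1}\Gamma>0>\EE_{x_2}\Gamma$ for large $n$.

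In the two exceptional cases of Step 2, $\Gamma$ has constant sign, which is now impossible. Hence $k_\pm\ge0$, and $\Gamma=\Gamma_+-\Gamma_-$ as in Lemma \ref{lem:KM}, with $g_\pm=\chi^\pm$ on the compact subinterval and zero outside it. We have $\EE_{x_1}\Gamma_+>\EE_{x_1}\Gamma_-\ge0$ and $\EE_{x_2}\Gamma_->\EE_{x_2}\Gamma_+\ge0$. Multiplying these inequalities contradicts \eqref{KM}.
\end{proof}

\begin{theorem}\label{th:cross}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(M1)}. Let $x_1<x_2$ belong to $\cO^1$. If $G^1(x_1)>0$ and $H^1(x_1)\ge0$, then $H^1(x_2)>0$.
\end{theorem}

\begin{proof}
If $x_2\ge x_*$, then $H^1(x_2)\ge w^1(x_2)>0$ by \eqref{H1}. Let $x_2<x_*$, and put $\kappa=\frac12|f'(x^*)|$. The It\^o-Tanaka formula for $h^+$ turns \eqref{w} and \eqref{H1} into
\[
H^1=K\big((\LL f-rh)1_{(a,x^*)}\big)+\kappa\Lambda+2rc\qquad\text{on }(a,x^*).
\]
For $\alpha\ge0$, define
\[
\psi_\alpha=r\min\{h^+,\alpha+rc\},\qquad q_\alpha=\big(\LL f-r(f-\alpha)^+\big)1_{(a,x^*)} .
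\]
Then $(\LL f-rh)1_{(a,x^*)}=q_\alpha-\psi_\alpha$ on $(a,b)$. With $F_\alpha=Kq_\alpha+\kappa\Lambda$ we obtain
\begin{equation}\label{split}
H^1=F_\alpha+2rc-K\psi_\alpha\qquad\text{on }(a,x^*).
\end{equation}

There is an $\alpha>0$ with $K\psi_\alpha(x_1)=2rc$. If $r=0$, any $\alpha$ will do. If $r>0$, then $K\psi_\alpha(x_1)$ is continuous in $\alpha$ and is at most $rc$ at $\alpha=0$. As $\alpha\to\infty$ it tends to
\[
rKh^+(x_1)\ge rKh(x_1)=rU(T',x_1)>2rc,
\]
where the last inequality is the assumption $G^1(x_1)>0$.

Drive the solutions from $x_1$ and $x_2$ by the same Brownian motion. The upper one exits no later than the lower one, and $\psi_\alpha$ is nonnegative and nonincreasing. Hence $K\psi_\alpha(x_2)\le K\psi_\alpha(x_1)=2rc$. By \eqref{split}, $F_\alpha(x_1)=H^1(x_1)\ge0$ and $H^1(x_2)\ge F_\alpha(x_2)$. Condition (M1) allows us to apply Lemma \ref{lem:cross} to $q_\alpha$, so $F_\alpha(x_2)>0$.
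\end{proof}

The long-short entry boundary is obtained from this theorem in Corollary \ref{cor:one}.

\section{Optimal short-long strategy}\label{sec:4}

A short position in $X$ is a long position in $-X$. This reflection replaces $f(x)$ by $-f(-x)$, preserves (A1) and (A2), and exchanges (M1) and (M2). Accordingly, let
\[
U^2(s,x)=\sup_{\tau\le s}\EE_x\int_0^\tau e^{-ru}\big(rc-f(X_u)\big)du ,
\]
so that $G^2=U^2(T',\cdot)-2c$. Let $\cO^2=\{x\in(a,b):U^2(T',x)>0\}$. Section \ref{sec:3} gives the following.

\begin{theorem}\label{th:short}
Assume {\rm(A1)} and {\rm(A2)}. The function $G^2$ is nondecreasing and $1$-Lipschitz, and strictly increasing on $\cO^2$. The right derivative $w^2(x)$ of $U^2(s,x)$ at $s=T'$ exists, and is positive and continuous on $\cO^2$. The function $G^2$ has rate
\begin{equation}\label{H2}
H^2=w^2+f+rc\ \text{ on }\cO^2,\qquad H^2=2rc\ \text{ elsewhere},
\end{equation}
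and the analogue of \eqref{expand} holds. If {\rm(M2)} holds, $x_1<x_2$ belong to $\cO^2$, $G^2(x_2)>0$ and $H^2(x_2)\ge0$, then $H^2(x_1)>0$.
\end{theorem}

\section{Chooser strategy}\label{sec:5}

If $G\equiv0$, there is no profitable trade. We therefore assume $G\not\equiv0$, so that $V>0$ for $t<T$. The function $V$ is $1$-Lipschitz in $x$ by \eqref{contract}. It is continuous in $t$ by continuity of paths and dominated convergence, and it is nonincreasing in $t$. For $t<T$, the long and short entry sets are
\[
\cD^i_t=\{x\in(a,b):V(t,x)=G^i(x)\},\qquad i=1,2 .
\]
They grow with $t$, and their union is the set of $x\in(a,b)$ with $V(t,x)=G(x)$. Define
\begin{align*}
z^1&=\sup\{x\in(a,b):G^1(x)>G^2(x)\vee0,\ H^1(x)<0\},\\
z^2&=\inf\{x\in(a,b):G^2(x)>G^1(x)\vee0,\ H^2(x)<0\},
\end{align*}
with $\sup\emptyset=a$ and $\inf\emptyset=b$. By \eqref{H1} and \eqref{H2}, $z^1\le x_*\le x^*\le z^2$.

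A \emph{candidate} is a continuous map $\phi=(\phi^1,\phi^2):[0,T)\to[a,z^1]\times[z^2,b]$, where the intervals are taken in the extended real line. For a candidate we put
\begin{align}
\cK(t,u,x,y^1,y^2)&=-P_{u-t}\big(H^11_{(a,y^1)}+H^21_{(y^2,b)}\big)(x),\notag\\
R_\phi(t,x)&=P_{T-t}G(x)+\int_t^T\cK\big(t,u,x,\phi^1(u),\phi^2(u)\big)\,du .\label{R}
\end{align}
We can now state our main result.

\begin{theorem}\label{th:main}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(M)} and $G\not\equiv0$.
\begin{enumerate}
\item[(i)] There is a candidate $(b^1,b^2)$, with $b^1$ nondecreasing, $b^2$ nonincreasing and $b^i(T-)=z^i$, such that for $t<T$
\[
\cD^1_t=\{x\in(a,b):x\le b^1(t)\},\qquad \cD^2_t=\{x\in(a,b):x\ge b^2(t)\}.
\]
\item[(ii)] The value function is $V=R_{(b^1,b^2)}$, and an optimal time in \eqref{V} is
\[
\tau_*=\inf\{u\ge0:X_u<b^1(t+u)\text{ or }X_u>b^2(t+u)\}\wedge(T-t).
\]
\item[(iii)] The pair $(b^1,b^2)$ is the only candidate $\phi$ such that, for all $t<T$ and $i=1,2$,
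\begin{align}
R_\phi(t,\phi^i(t))&=G^i(\phi^i(t))&&\text{if }\phi^i(t)\in(a,b),\label{eq}\\
R_\phi(t,\cdot)&\ge G^i&&\text{if }\phi^i(t)\in\{a,b\}.\label{ineq}
\end{align}
\end{enumerate}
\end{theorem}

Condition \eqref{ineq} concerns times at which a candidate prescribes no entry on one side. Without it, the constant pair $(a,b)$ would be a vacuous solution. Before the proof, we record two local facts that do not require (M). Their analogues for the short side follow by reflection.

\begin{lemma}\label{lem:local}
{\rm(a)} If $x\in\cO^1$ and $H^1(x)>0$, then $x\notin\cD^1_t$ for all $t<T$.

{\rm(b)} Let $t_0\in(0,T]$, and let $J\subset\cO^1$ be a nonempty open interval on which $H^1<0$ and $V(t_0,\cdot)=G^1$. Then $J$ meets $\cD^1_t$ for some $t<t_0$.
\end{lemma}

\begin{proof}
Part (a) follows from $V(t,x)\ge P_\eps G^1(x)$ and \eqref{expand}. In (b) we have $G=G^1$ on $J$. If the claim fails, then $V>G$ on $[0,t_0)\times J$. For $x\in J$, the martingale property, \eqref{loc} and \eqref{expand} give
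\[
V(t_0-\eps,x)=P_\eps G^1(x)+o(\eps)=G^1(x)+\eps H^1(x)+o(\eps).
\]
For small $\eps$ this contradicts $V\ge G^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) By Theorem \ref{th:cross} and the monotonicity of $G^1$ and $G^2$,
\begin{equation}\label{left}
G=G^1>0\quad\text{and}\quad H^1<0\qquad\text{on }(a,z^1).
\end{equation}
Suppose that $x\in\cD^1_t$ and $x>z^1$, and take $x'\in(z^1,x)$. We have $G^1(x)=G(x)>0$, so strict monotonicity gives $G^1(x')>G^2(x')\vee0$. The definition of $z^1$ then forces $H^1(x')\ge0$. Theorem \ref{th:cross} yields $H^1(x)>0$, contrary to Lemma \ref{lem:local}(a). Hence $\cD^1_t\subset(a,z^1]$.

Let $y\in\cD^1_t$ and $a<x<y$. The level $y$ belongs to all later entry sets. So, starting from $(t,x)$, the first time $\tau$ at which $V=G$ is no later than the hitting time of $y$. By \eqref{left},
\[
V(t,x)=G^1(x)+\EE_x\int_0^\tau e^{-ru}H^1(X_u)\,du\le G^1(x),
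\]
and $x\in\cD^1_t$. Thus $\cD^1_t$ has the stated form, with the nondecreasing function $b^1(t)=\sup\cD^1_t$.

Continuity of $V$ makes $b^1$ right-continuous. Put $b^1(T)=z^1$. If $b^1(t_0-)<b^1(t_0)$ for some $t_0\in(0,T]$, then $J=(b^1(t_0-),b^1(t_0))$ violates Lemma \ref{lem:local}(b). Hence $b^1$ is continuous on $[0,T]$. The same arguments apply to $b^2$.

(ii) The process
\[
e^{-ru}G(X_u)+\int_0^ue^{-rv}\big(|H^1|+|H^2|\big)(X_v)\,dv
\]
is a maximum of three submartingales, and so is a submartingale. Let $\tau$ again be the first time at which $V=G$. For $t+\eps\le T$,
\[
V(t,x)=\EE_x[e^{-r\tau}G(X_\tau);\tau<\eps]+\EE_x[e^{-r\eps}V(t+\eps,X_\eps);\tau\ge\eps].
\]
Apply the submartingale property to the first term and use $G\le V$. Together with the supermartingale property of $V$, this gives
\[
0\le V(t,x)-P_\eps V(t+\eps,\cdot)(x)\le\int_0^\eps P_u\big(|H^1|+|H^2|\big)(x)\,du .
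\]
So the quotients of Lemma \ref{lem:rate} for $F=V$ are polynomially bounded. On $(b^1(t),b^2(t))$ they tend to zero, by the martingale property and \eqref{loc}. On $(a,b^1(t))$ we have $V(t+\eps,\cdot)=G^1$, so they tend to $H^1$ by \eqref{loc} and \eqref{expand}. Likewise they tend to $H^2$ on $(b^2(t),b)$. Therefore $V$ has rate
\begin{equation}\label{rateV}
H^11_{(a,b^1(t))}+H^21_{(b^2(t),b)} .
\end{equation}
Taking expectations at time $T$ gives $V=R_{(b^1,b^2)}$. The rate vanishes before $\tau_*$, and $V=G$ at $\tau_*$ by continuity. Hence $\tau_*$ is optimal.

(iii) By (i) and (ii), the pair $(b^1,b^2)$ satisfies \eqref{eq} and \eqref{ineq}. Let $\phi$ be any candidate that does so, and write $R=R_\phi$. Continuity of the transition density, Scheff\'e's lemma and the moment bounds show that $(u,x)\mapsto P_ug(x)$ is continuous for $u>0$ whenever $g$ is Borel and polynomially bounded. It follows that $R$ is continuous on $[0,T]\times\I$, with $R(T,\cdot)=G$. By the Markov property, $R$ has rate $H^11_{(a,\phi^1(t))}+H^21_{(\phi^2(t),b)}$, which is nonpositive. We argue in four steps, treating the long side in each; the short side is symmetric.

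\emph{Step 1: $R(t,x)=G(x)$ for $x<\phi^1(t)$.} Let $\rho=\inf\{u:X_u\ge\phi^1(t+u)\}\wedge(T-t)$. The function $R-G^1$ has rate zero at almost all times before $\rho$. If $\rho=T-t$, then $X_\rho\le z^1$, so $R-G^1$ vanishes at $\rho$. Otherwise $X_\rho=\phi^1(t+\rho)$. For $u<\rho$ we have $\phi^1(t+u)>a$, so \eqref{eq} holds at time $t+u$. Letting $u\uparrow\rho$ shows again that $R-G^1$ vanishes at $\rho$. Optional sampling gives $R(t,x)=G^1(x)=G(x)$.

\emph{Step 2: $R\le V$.} Define $\tau_\phi$ like $\tau_*$, with $\phi$ in place of $(b^1,b^2)$. The rate of $R$ vanishes before $\tau_\phi$. By Step 1 and continuity, $R=G$ at $\tau_\phi$. Thus $R(t,x)=\EE_x[e^{-r\tau_\phi}G(X_{\tau_\phi})]\le V(t,x)$.

\emph{Step 3: $\phi^1\ge b^1$.} Suppose that $\phi^1(t)<b^1(t)$. There is an $x\in(a,b^1(t))$ with $R(t,x)\ge G^1(x)$, by Step 1 if $\phi^1(t)>a$ and by \eqref{ineq} otherwise. By Step 2, $R(t,x)=V(t,x)$. With $\rho=\inf\{u:X_u\ge b^1(t+u)\}\wedge(T-t)$, we get
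\[
0\le\EE_x\big[e^{-r\rho}(V-R)(t+\rho,X_\rho)\big]=\EE_x\int_0^\rho e^{-ru}H^1(X_u)1_{\{X_u\ge\phi^1(t+u)\}}\,du .
\]
By continuity, some rectangle $[t,t+\delta]\times J$ lies strictly between the graphs of $\phi^1$ and $b^1$. With positive probability the process spends positive time in it before reaching the level $b^1(t)$, and hence before $\rho$. By \eqref{left} the right side is negative, a contradiction.

\emph{Step 4: $\phi^1\le b^1$.} Suppose that $b^1(t)<x<\phi^1(t)$. By Steps 1 and 3 for both sides, $R=G$ at $\tau_*$. Since the rate of $R$ is nonpositive,
\[
G^1(x)=R(t,x)\ge\EE_x[e^{-r\tau_*}G(X_{\tau_*})]=V(t,x).
\]
This puts $x$ in $\cD^1_t$, a contradiction.
\end{proof}

\begin{cor}\label{cor:one}
Assume {\rm(A1)}, {\rm(A2)}, {\rm(M1)} and $(G^1)^+\not\equiv0$. Then Theorem \ref{th:main} holds for the long-short problem, with $G^2$ replaced by the constant $-2c$ and with $b^2\equiv z^2=b$. The symmetric statement holds for the short-long problem under {\rm(M2)}.
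\end{cor}

\begin{proof}
The short entry set is then empty. The arguments for the long side use only that $G^2$ is nondecreasing and $1$-Lipschitz and has a polynomially bounded rate.
\end{proof}

We now return to affine drift.

\begin{cor}\label{cor:affine}
Assume {\rm(A1)}, {\rm(A2)}, $G\not\equiv0$ and $\beta(x)=\mu(\theta-x)$ with $\mu>0$. Then Theorem \ref{th:main} applies. If $a=-\infty$, then $b^1$ is finite, and if $b=\infty$, then $b^2$ is finite. In particular, in the OU model $(b^1,b^2)$ is the unique real-valued candidate solving the two integral equations \eqref{eq}.
\end{cor}

\begin{proof}
Condition (M) holds by Example \ref{ex:M}(a). Let $a=-\infty$. The difference $P_uh-e^{-(\mu+r)u}h$ is constant in $x$. Also $w^1\le P_{T'}h+P_{T'}h^-$, where $P_{T'}h^-$ is nondecreasing. Hence $H^1\le C-\delta h$ on $(-\infty,x^*]$ for some constants $C,\delta>0$. Moreover, $G^1(x)\ge\int_0^{T'}P_uh(x)\,du-2c\to\infty$ as $x\to-\infty$. These bounds give $z^1>-\infty$.

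Suppose that $b^1(t_0)=-\infty$. The problem depends on time only through $T-t$, so after enlarging $T$ we may assume $t_0>0$. Start from $x<z^1$ at time zero, and let $\rho$ be the hitting time of $z^1$, capped at $T$. At $\rho$, the difference $V-G^1$ is bounded uniformly in $x$. By \eqref{left} and \eqref{rateV},
\[
0\le V(0,x)-G^1(x)\le C'-\delta\,\EE_x\int_0^{\rho\wedge t_0}e^{-ru}h(X_u)\,du
\]
for a constant $C'$. By the strong Markov property, the last expectation differs from $\int_0^{t_0}P_uh(x)\,du$ by a bounded amount. It therefore tends to infinity as $x\to-\infty$, a contradiction. The case $b=\infty$ is symmetric.
\end{proof}

\begin{remark}\label{rem:KL}
On the two entry regions, the kernel in Theorem 5.1 of \citet{KL18} uses $rc-f$ and $f-rc$ in place of $H^1$ and $H^2$. By \eqref{H1} and \eqref{H2}, their formula for the value, evaluated at the optimal boundaries, exceeds $V(t,x)$ by
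\[
\int_t^TP_{u-t}\big(w^11_{(a,b^1(u))}+(w^2+2rc)1_{(b^2(u),b)}\big)(x)\,du .
\]
This is strictly positive at every $(t,x)$ with $t<T$, unless both entry sets are empty at all times. So an optimal boundary fails their equation at every time at which it lies in $(a,b)$.

The omitted term need not be small. For $r=0$ the process $e^{\mu u}h(X_u)$ is a martingale, and optional sampling at $\zeta$ gives $w^1\ge e^{-\mu T'}f^+$. On the long entry region, the omitted term is then at least the fraction $e^{-\mu T'}$ of the size of the retained one.
\end{remark}

\section{Necessity of the sign condition}\label{sec:6}

In this section we fix $\beta$, $\sigma$ and $r$ and let the fee and the deadlines vary. A triple $(c,T,T')$ is \emph{admissible} if (A2) holds and $G\not\equiv0$. The model has the \emph{two-boundary property} if, for every admissible triple and every $t<T$,
\[
x\in\cD^1_t\ \Rightarrow\ (a,x]\subset\cD^1_t,\qquad x\in\cD^2_t\ \Rightarrow\ [x,b)\subset\cD^2_t .
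\]
Consider the following condition, in which the level sets are taken in $(a,b)$. It is the restriction of (M) to smaller intervals.
\begin{enumerate}
\item[(N)] For every $\alpha>0$, $\LL f-r(f-\alpha)$ is of type $(-,+)$ on $\{f>\alpha\}$, and $\LL f-r(f+\alpha)$ is of type $(-,+)$ on $\{f<-\alpha\}$.
\end{enumerate}

\begin{theorem}\label{th:nec}
Assume {\rm(A1)}, that $f'<0$, and that $f$ has a zero in $(a,b)$.
\begin{enumerate}
\item[(i)] The two-boundary property implies {\rm(N)}. More precisely, let $\alpha,T>0$, and suppose that $\LL f-r(f-\alpha)$ has the strict signs $+,-,\dots,+,-$ at points $x_1<\dots<x_{2n}$ of $\{f>\alpha\}$. Let $T'$ be sufficiently small and $c=\alpha T'/2$. Then, for $t$ near $T$, the set $\cD^1_t$ omits $x_1$ and has at least $n$ components to its right.
\item[(ii)] Suppose that $r=0$, or that $\LL f$ is of type $(-,+)$ on $(a,b)$. Then the following are equivalent: the two-boundary property; condition {\rm(N)}; condition {\rm(M)} for every $c$ satisfying {\rm(A2)}.
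\end{enumerate}
In particular, for $r=0$ the two-boundary property holds if and only if $\frac12\sigma^2\beta''+\beta\beta'$ is of type $(-,+)$ on each side of the zero of $\beta$.
\end{theorem}

\begin{proof}
(i) Let $c=\alpha T'/2$ and $T'\downarrow0$, so that (A2) eventually holds. Fix $x\in\{f>\alpha\}$. If $X$ stays in $\{f>0\}$ up to $T'$, then $\zeta=T'$ and $h(X_{T'})>0$. By \eqref{w} and \eqref{loc},
\[
w^1(x)=P_{T'}h(x)+o(T')=h(x)+T'(\LL f-rf)(x)+o(T').
\]
Also $U(T',x)=T'f(x)+o(T')$ and $0\le U^2(T',x)\le\int_0^{T'}P_u(rc-f)^+(x)\,du=o(T')$. Therefore
\[
\frac{H^1(x)}{T'}\to\LL f(x)-r(f(x)-\alpha),\qquad \frac{G^1(x)}{T'}\to f(x)-\alpha>0,\qquad \frac{G^2(x)}{T'}\to-\alpha .
\]
Take $T'$ so small that, at each $x_j$, these three quantities have the signs of their limits. The triple $(c,T,T')$ is then admissible. By Lemma \ref{lem:local}(a), no $x_{2j-1}$ belongs to any $\cD^1_t$. By continuity, each $x_{2j}$ lies in an open interval on which $H^1<0$ and $G=G^1>0$. By Lemma \ref{lem:local}(b) with $t_0=T$, each of these $n$ intervals meets $\cD^1_t$ for all $t$ near $T$. This proves the precise statement. The case $n=1$ and its mirror image show that (N) is necessary.

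(ii) Theorem \ref{th:main} shows that (M) implies the two-boundary property, which implies (N) by part (i). By symmetry, it remains to derive (M1) from (N).

If $r=0$, any two points of $(a,x^*)$ lie in $\{f>\alpha\}$ for small $\alpha$, and (M1) follows. Now let $\LL f$ be of type $(-,+)$, and suppose that (M1) fails. Then there are $\alpha>0$ and $x<y$ with
\[
\LL f(x)>r(f(x)-\alpha)^+,\qquad \LL f(y)<r(f(y)-\alpha)^+ .
\]
The first inequality gives $\LL f(x)>0$, and hence $\LL f(y)\ge0$. The second then forces $f(y)>\alpha$. So both points lie in $\{f>\alpha\}$, which contradicts (N).
\end{proof}

\begin{example}\label{ex:many}
Let $\I=\mathbb R$, $\sigma\equiv1$, $r\ge0$ and $\beta(x)=-x+\omega^{-3/2}\sin\omega x$ with $\omega>1$. This drift is smooth and strictly decreasing. As $\omega\to\infty$, its difference from the OU drift $-x$ tends to zero uniformly, together with the first derivative. On $[-3,-2]$ we have $f>1$ and
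\[
\LL f-r(f-1)=-\tfrac12\sqrt\omega\,\sin\omega x+O(1).
\]
Fix $n$ and $T$, and apply Theorem \ref{th:nec}(i) with $\alpha=1$. For every sufficiently large $\omega$, there are a fee and an exit window for which the long entry set has at least $n$ components at times near $T$. The function $rc-f$ is increasing here, so the splitting is caused by the term $w^1$ in \eqref{H1}.
\end{example}

\end{document}
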